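\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bd}{\mathbf{d}}

\begin{document}
\title{Near-Optimal Linear Prefetching for Arbitrary Request Families in Networks with Many Shared Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network in which a server with $N$ files broadcasts to $M$ user-groups. Each group shares a cache of size $C$ and requests one member of an arbitrary known family of possibly overlapping sets of at most $L$ files. A layered packing program assigns a function $\Phi$ to the family. We construct a coded prefetching with uncoded delivery that achieves the worst delivery rate $\Phi(C)$ for every $M$. Conversely, as $M\to\infty$, no linear prefetching improves on $\Phi(C)$ by more than $\min\{C,L(3+\ln(N/L))\}$ files, whatever delivery is used. A second scheme covers large caches. If $L\ln N=o(\sqrt N)$, the two schemes determine the many-cache trade-off of linear prefetching over the whole memory range, within a factor $1+o(1)$ in memory and rate. For finite $M$ and unrestricted codes, we also treat each request vector in which all files are requested. One prefetching always obtains at least half of the saving that is possible when the requests are known in advance, and another obtains all of it when $C\le 1/M$. Except for this last one, the schemes need very large files.
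\end{abstract}

\section{Introduction}
In coded caching \cite{MAN,MANdec}, a server fills the caches of a network in a \emph{prefetching phase}, before the requests are known, and answers all requests with one broadcast in a \emph{delivery phase}. The basic question is how the delivery rate $R$ depends on the cache size $C$. When each of $M$ caches asks for one of $N$ files, the answer is known exactly for uncoded prefetching \cite{YMA} and within a factor of about two in general \cite{YMA2}. Small caches do better by storing combinations of different files \cite{CFL,TC,GV}. For instance, for $M\ge N$ the scheme of \cite{GV} has rate $N-\frac{N(N+1)}{(\alpha+1)M}$ at $C=\frac{N}{M\alpha}$, $\alpha=1,\dots,N$, which is close to $\frac{N}{1+C}$ when $M=N$.

A cache that is shared by a group of users has to recover several files, and the sets requested at different caches may overlap. For $L$ requests per cache, the optimal rate was approximated within a factor of $18$ in \cite{Ji}, of $11$ in \cite{ST}, and recently of $6$, even with demand privacy, in \cite{Lu}. Exact results under uncoded prefetching were obtained for distinct requests in \cite{PUE} and for certain overlapping requests in \cite{WU}, and \cite{IZY} used coded prefetching to exploit unequal group sizes. Files of unequal sizes \cite{ZLWW} and files with common parts \cite{WTJC} can also be described by sets of equal-size files. Converse bounds that exploit linearity were found for three files and three users in \cite{Tian,CX}. Our starting point is the work of Xu, Gong and Wang \cite{XGW}, who asked what coded prefetching can do for \emph{arbitrary} sets of requests. They designed a delivery for the prefetching of \cite{GV} and computed its rate, both for given requests and in the worst case. Their bound on the gap to the cut-set bound is $N$ minus the size of the largest request. It thus remained open how the best rate depends on the sizes and overlaps of the requested sets.

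In this paper, we answer this question up to an additive gap, for linear prefetching and many caches. Let the possible requests form any known family of sets of at most $L$ files that covers the library. We define a function $\Phi$ by a packing program on this family. The best worst delivery rate $R^{*}_{\rm lin}(M,C)$ under linear prefetching, with arbitrary delivery, is shown to satisfy
\begin{equation}\label{eq:intro}
\Phi(C)-\min\Big\{C,\ L\Big(3+\ln\frac NL\Big)\Big\}\le\lim_{M\to\infty}R^{*}_{\rm lin}(M,C)\le\Phi(C).
\end{equation}
The upper bound holds for every $M$, and the lower bound is approached with polynomially many caches (Theorem \ref{thm:main}). Linear prefetching includes the schemes of \cite{MAN,YMA,CFL,TC,GV,XGW}, and it may code across files in any way. A companion bound for large caches shows that, if $L\ln N=o(\sqrt N)$, the whole many-cache linear trade-off is determined within a factor $1+o(1)$ in memory and rate (Corollary \ref{cor:whole}). We do not prove \eqref{eq:intro} for nonlinear prefetching. For unrestricted codes and every finite $M$, we instead treat each request vector in which all files are requested (Theorem \ref{thm:given}). One prefetching obtains the largest possible saving $N-R$ within a factor $1+\min\{C,1\}$ for all these vectors at once, and another is exactly optimal for all of them when $C\le 1/M$.

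Several known ideas are used. The main construction is a layered form of the delivery in \cite{MANdec}, with the roles of cache and broadcast exchanged and with an indexing like that of \cite{YCTC}. The scheme for $C\le1/M$ builds on \cite{CFL,TC} and on the pairwise coding in \cite{XGW}. The converse combines a filtration of Harder--Narasimhan type \cite{HN} with the discrete Brascamp--Lieb inequality \cite{Christ}. It handles arbitrary families by weighting this filtration with the dual variables of the packing program.

Section \ref{sec:back} gives the model and defines $\Phi$. Section \ref{sec:scheme} describes the schemes, and Section \ref{sec:ana} derives their rates and the converse bounds. A numerical comparison and conclusions follow in Sections \ref{sec:num} and \ref{sec:con}.

\section{Background}\label{sec:back}
\subsection{System Description}
We use the network of \cite{XGW}, together with a family of admissible requests.
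\begin{itemize}
\item The library $S=(S_1,\dots,S_N)$ consists of independent files, each uniform on $\mathbb F_q^F$. Let $\cN=\{1,\dots,N\}$, $S_{<n}=(S_1,\dots,S_{n-1})$ and $S_{\cD}=(S_n)_{n\in\cD}$. Sizes, entropies and dimensions are measured in files.
\item User-group $m\in\cM=\{1,\dots,M\}$ has a cache $Z_m$, a function of $S$ of size at most $C$. The prefetching is \emph{linear} if all these functions are $\mathbb F_q$-linear.
\item The \emph{request family} $\cH$ consists of $h$ nonempty subsets of $\cN$, each of size at most $L\le N$, whose union is $\cN$. It is known during prefetching. Afterwards, group $m$ requests some $\cD_m\in\cH$, and the \emph{request vector} $\bd=(\cD_1,\dots,\cD_M)$ becomes known to all.
\item The server broadcasts a function $X_{\bd}$ of $S$, and group $m$ decodes $S_{\cD_m}$ from $(Z_m,X_{\bd})$. The delivery and the decoders need not be linear.
\end{itemize}
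The delivery rate for $\bd$ is the size of $X_{\bd}$, and the worst delivery rate is its maximum over $\bd\in\cH^M$. A pair $(C,R)$ is \emph{achievable} if, for every $\epsilon>0$, some code (with any $q$ and $F$) has cache size at most $C+\epsilon$, worst rate at most $R+\epsilon$, and error probability at most $\epsilon$ for each request vector. Rates for individual request vectors are understood in the same limiting sense. We write $R^{*}_{\rm lin}(M,C)$ for the least $R$ that is achievable with linear prefetching. It is nondecreasing in $M$.

\subsection{The Layered Packing Program}
Choose \emph{levels} $1>\lambda_1>\dots>\lambda_J>0$ and nonnegative numbers $u_{n,i}$ and $f_i$ such that
\begin{align}
\sum_{i}\frac{u_{n,i}}{\lambda_i}&\le1, && n\in\cN,\label{eq:P1}\\
\sum_i\frac{f_i}{1-\lambda_i}&\le C,\label{eq:P2}\\
\sum_{i\le j}\sum_{n\in\cD}u_{n,i}&\le\sum_{i\le j}f_i, && \cD\in\cH,\ 1\le j\le J.\label{eq:P3}
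\end{align}
With the supremum taken over all such choices, define
\begin{equation}\label{eq:Phi}
G(C)\triangleq\sup\sum_{n,i}u_{n,i},\qquad \Phi(C)\triangleq N-G(C).
\end{equation}
In the scheme below, $u_{n,i}$ is the amount of $S_n$ that the server withholds at level $i$, and $f_i$ is the amount of level-$i$ memory that is free of interference.

Feasible solutions can be mixed on the union of their levels, so $G$ is concave. Since also $0\le G(C)\le NC$, it is continuous. For fixed levels, \eqref{eq:Phi} is a linear program. Appendix \ref{app:dual} shows that, for $C\le N$, a fixed choice of $K^2$ levels gives $G(C)$ within $3N/K$.

\section{Proposed Prefetching and Delivery Schemes}\label{sec:scheme}
\subsection{Coded Prefetching with Uncoded Delivery}\label{sec:A}
Each cache superposes the contents that it would need under all possible request vectors. The contents are shifted so that the broadcast for the actual vector cancels all the others. We begin with an example.

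\begin{example}
Suppose that three request vectors are possible, and that a given group needs $S_k$ under the $k$th one. Each file has eight bits $S_n(\omega)$, $\omega\in\{1,2\}^3$. Under the $k$th vector, the server sends the bits with $\omega_k=2$ of every file. The cache stores the bits $P(\omega)$ in Table \ref{tab:ex}. Under the first vector, every bit of $S_2$ or $S_3$ in the right half of the table is broadcast, so this half yields the four missing bits of $S_1$. The other two vectors are handled alike. Further caches can be filled in the same way without changing the broadcast, so $(C,R)=(1,N/2)$ is achieved.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|c|l||c|l|}
\hline
$\omega$&$P(\omega)$&$\omega$&$P(\omega)$\\\hline
111&$0$&211&$S_1(111)$\\
121&$S_2(111)$&221&$S_1(121)\oplus S_2(211)$\\
112&$S_3(111)$&212&$S_1(112)\oplus S_3(211)$\\
122&$S_2(112)\oplus S_3(121)$&222&$S_1(122)\oplus S_2(212)\oplus S_3(221)$\\\hline
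\end{tabular}
\caption{One cached packet for three request vectors.}\label{tab:ex}
\end{table}

In general, let $\cV$ be the set of request vectors to be served, let $B$ be a positive integer, and put $\Omega=\{1,\dots,B\}^{\cV}$. Files are cut into \emph{fragments} $s$ and caches into \emph{packets} $P$. Each fragment or packet has one bit for every $\omega\in\Omega$. It also has a threshold, $\tau_s(\bd)$ or $\tau_P(\bd)$, in $\{0,\dots,B\}$ for every $\bd\in\cV$. We say that $P$ \emph{accepts} $s$ if $\tau_P(\bd)\ge\tau_s(\bd)$ for all $\bd$. Under $\bd$, a pair $(s,a)$ with $1\le a\le\tau_s(\bd)$ is a \emph{withheld slice}, and a pair $(P,b)$ with $\tau_P(\bd)<b\le B$ is a \emph{clean slice}.

\subsubsection{Step 1 (Assignment)} For each $\bd$ and $m$, assign the withheld slices of the files in $\cD_m$ to distinct clean slices of cache $m$, always using a packet that accepts the fragment. The thresholds chosen in Section \ref{sec:ana} make this possible.

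\subsubsection{Step 2 (Prefetching)} Let $\omega[\bd\leftarrow a]$ denote $\omega$ with its coordinate $\bd$ replaced by $a$. Each packet stores
\begin{equation}\label{eq:packet}
P(\omega)=\bigoplus_{\bd}s\big(\omega[\bd\leftarrow a]\big),\qquad\omega\in\Omega.
\end{equation}
The sum runs over those $\bd\in\cV$ under which some slice is assigned to $(P,\omega_{\bd})$, and $(s,a)$ denotes that slice.

\subsubsection{Step 3 (Delivery)} When $\bd$ occurs, send all bits $s(\omega)$ with $\omega_{\bd}>\tau_s(\bd)$.

\subsection{Uncoded Prefetching with Coded Delivery}\label{sec:B}
Apply the preceding scheme to an auxiliary network with $h^M$ caches, one for each $\bd\in\cH^M$. For $m\in\cM$, consider the auxiliary request vector in which each cache $\bd$ requests the $m$th set of $\bd$. The real cache $m$ stores the auxiliary broadcast for this vector. When $\bd$ occurs in the real network, the server sends the content of the auxiliary cache $\bd$. This exchanges the cache size and the rate.

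\subsection{MDS-Coded Prefetching for Small Caches}\label{sec:C}
\begin{example}\label{ex:tri}
Let $N=M=3$, $C=2/3$ and $\bd=(\{1,2\},\{2,3\},\{1,3\})$. File $S_n$ has three symbols $S_n^{(1)},S_n^{(2)},S_n^{(3)}$. Cache $m$ stores two parities of $(S_1^{(m)},S_2^{(m)},S_3^{(m)})$ that correct any two erasures. For $S_1$ the server sends $S_1^{(2)}$ and $S_1^{(1)}-S_1^{(3)}$, and it treats the other files in the same way. Each cache receives one of its own three symbols, decodes the other two, and then uses the differences. The rate is $2$.
\end{example}

In general, let $\cM(n)$ be the set of groups that request $S_n$. Assume that it is nonempty for all $n$.

\subsubsection{Step 1 (Prefetching)} Cut each file into $M$ equal segments. Over a large field, cache $m$ stores $CF$ maximum distance separable (MDS) parities of the $m$th segments of all files. They correct any $CF$ erasures.

\subsubsection{Step 2 (Delivery)} Choose $0\le x_n\le1/M$ with $\sum_{n\in\cD_m}x_n\le C$ for all $m$. In each of the first $x_nF$ positions of the segments of $S_n$, send the symbols of the segments outside $\cM(n)$. In the same positions, send the $|\cM(n)|-1$ differences between one segment in $\cM(n)$ and the others in $\cM(n)$. Send all remaining positions directly. The rate is $N-\sum_nx_n$.

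\section{Analyses}\label{sec:ana}
We first verify decoding. We then analyze the rate for given requests and the worst rate, and finally evaluate $\Phi$ in two special cases.

\subsection{Correctness}
\begin{itemize}
\item In Section \ref{sec:A}, let $\bd$ occur and let $(s,a)$ be assigned to $(P,b)$ under $\bd$. Take any $\omega$ with $\omega_{\bd}=b$. A term of \eqref{eq:packet} that belongs to $\bd'\ne\bd$ is a bit of a fragment $s'$ accepted by $P$, and its coordinate $\bd$ is still $b$. Since $b>\tau_P(\bd)\ge\tau_{s'}(\bd)$, this bit is broadcast. The group therefore obtains $s(\omega[\bd\leftarrow a])$. As $\omega$ and $(s,a)$ vary, it obtains all withheld bits of its files.
\item In Section \ref{sec:B}, group $m$ holds an auxiliary cache together with an auxiliary broadcast under which that cache decodes $S_{\cD_m}$.
\item In Section \ref{sec:C}, group $m$ lacks $F\sum_{n\in\cD_m}x_n\le CF$ symbols of the $m$th segments, and it recovers them from its parities. The differences then give the rest of $S_{\cD_m}$.
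\end{itemize}

\subsection{Delivery Rate $R$ for Given Requests}
Call $\bd$ \emph{covering} if $\bigcup_m\cD_m=\cN$. Here the sets $\cD_m$ are arbitrary, and no family is known during prefetching. For a covering $\bd$, define
\begin{equation}\label{eq:g}
g(\bd,C)\triangleq\max\Big\{\sum_nx_n:\ 0\le x_n\le1,\ \sum_{n\in\cD_m}x_n\le C\ \text{for all }m\Big\}.
\end{equation}
Let $\theta(\bd,C)$ be the least value of $\max_nx_n$ over the maximizers. As every file is requested, $\theta\le\min\{C,1\}$. For $C\le1$, linear programming duality gives $g=\rho^{*}(\bd)C$. Here $\rho^*(\bd)$ is the fractional cover number, that is, the least total weight on $\cD_1,\dots,\cD_M$ that gives each file weight at least one.

The lower bound follows the proof of Shearer's lemma \cite{CGFS}. For any code, put $x_n=H(S_n|X_{\bd},S_{<n})$. Then $\sum_nx_n\ge N-R$, and Fano's inequality gives
\[
\sum_{n\in\cD_m}x_n\le H(S_{\cD_m}|X_{\bd})\le C+o(1).
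\]
Hence $R\ge N-g(\bd,C)$, even if $\bd$ is known during prefetching. With that knowledge the bound is attained: take a maximizer of \eqref{eq:g} and store a part of size $x_n$ of $S_n$ in all caches of $\cM(n)$.

Without that knowledge, use Section \ref{sec:A} with $\cV$ the set of all covering vectors. For each $\bd$, take a maximizer $x$ with $\max_nx_n=\theta$ and put $x'=x/(1+\theta)$. With $\lambda=\max_nx'_n$, we have
\begin{equation}\label{eq:single}
\sum_{n\in\cD_m}x'_n\le\frac{C}{1+\theta}=C(1-\lambda).
\end{equation}
The inequality between the outer terms survives rounding $x'$ down and $C$ up to rational numbers. For a suitable $B$, give the fragments of $S_n$ the threshold $Bx'_n$ under $\bd$, and give all packets the threshold $B\lambda$. Every packet then accepts every fragment, and \eqref{eq:single} says that there are enough clean slices. The rate is $N-\sum_nx'_n$. If $\theta\le1/M$, we can instead use $x$ itself in Section \ref{sec:C}. This proves the following result.

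\begin{theorem}\label{thm:given}
Fix $N$, $M$ and $C$, and consider covering request vectors $\bd$.
\begin{enumerate}
\item Every code, linear or not, has rate at least $N-g(\bd,C)$ for $\bd$. This is the optimal rate when $\bd$ is known during prefetching.
\item One prefetching achieves, for all $\bd$ simultaneously, the rate
\[
N-\frac{g(\bd,C)}{1+\theta(\bd,C)}\le N-\frac{g(\bd,C)}{1+\min\{C,1\}}.
\]
\item One prefetching achieves $N-g(\bd,C)$ for all $\bd$ with $\theta(\bd,C)\le1/M$ simultaneously. In particular, for $C\le1/M$ the optimal rate of every covering $\bd$ is $N-\rho^*(\bd)C$.
\end{enumerate}
\end{theorem}

Thus the rate $2$ in Example \ref{ex:tri} is optimal, although a cut through two caches gives only $5/3$.

\subsection{Worst Delivery Rate $R^{*}$}
We first show that $\Phi(C)$ is achievable. Take a solution of \eqref{eq:P1}--\eqref{eq:P3}. Multiplying $f$ by $1-\epsilon$ and $u$ by $(1-\epsilon)^2$ makes every constraint with a nonzero left side strict, so we may assume that all levels and variables are rational. Choose $B$ and a fragment size $\gamma$ for which $1/\gamma$ and all the counts below are integers.

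In Section \ref{sec:A}, let $\cV=\cH^M$ and use thresholds that do not depend on $\bd$. File $S_n$ has $\frac{u_{n,i}}{\gamma\lambda_i}$ fragments of level $i$, and each cache has $\frac{f_i}{\gamma(1-\lambda_i)}$ packets of level $i$. All of these have threshold $B\lambda_i$, and the remaining fragments have threshold $0$. The fragments fit into the files by \eqref{eq:P1}, and the packets fit into the caches by \eqref{eq:P2}.

At level $i$, a request $\cD$ has $\frac B\gamma\sum_{n\in\cD}u_{n,i}$ withheld slices and a cache has $\frac B\gamma f_i$ clean slices. A fragment of level $i$ is accepted by the packets of levels $1,\dots,i$. By \eqref{eq:P3}, the assignment can be made greedily in the order $i=1,\dots,J$. The rate is $N-\sum_{n,i}u_{n,i}$. Hence $(C,\Phi(C))$ is achievable for every $M$, and by Section \ref{sec:B} so is $(\Phi(R),R)$.

We now turn to the converse. Fix an integer $K\ge2$, assume $M\ge h(K^3+1)$, and consider a code with linear prefetching, cache size $C\le N$ and worst rate $R$. By Fano's inequality, $H(S_{\cD_m}|X_{\bd},Z_m)\le\epsilon$, where $\epsilon$ vanishes with the error probability. An $\mathbb F_q$-linear map is linear over the prime field, so we regard $S$ as a uniform vector in a space $\mathbb S$ over a prime field. The symbol $Z_m$ also denotes the linear map that fills cache $m$.

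\subsubsection{Step 1 (Dividing the library into layers)}
Let $\pi_n\in[1/K,1]$ be weights, to be chosen in Steps 4 and 5. Relabel the files so that $\pi_1\le\dots\le\pi_N$. Put $\beta_l=\pi_l-\pi_{l-1}$ with $\pi_0=0$, and let $\Pi_l$ be the projection $S\mapsto S_{<l}$. For a subspace $A\subseteq\mathbb S$, a nonempty $\cG\subseteq\cM$ and $\nu\ge0$, define
\begin{equation}\label{eq:wz}
\begin{gathered}
w(A)=\sum_{l=1}^N\beta_l\dim(A\cap\ker\Pi_l),\qquad
z_{\cG}(A)=\frac1{|\cG|}\sum_{m\in\cG}\dim Z_mA,\\
\varphi_{\cG}(\nu,A)=\nu w(A)-z_{\cG}(A).
\end{gathered}
\end{equation}
A maximizer of $\varphi_{\cG}(\nu,\cdot)$ is a part of the library on which the caches spend little memory relative to its weighted size.

Appendix \ref{app:layers} constructs numbers $\nu_0=0$ and $\nu_i\in(\frac{i-1}K,\frac iK]$, $1\le i\le K$, subspaces $\{0\}=A_0\subseteq A_1\subseteq\dots\subseteq A_K$, and disjoint nonempty sets $\cG_{\cD}\subseteq\cM$, $\cD\in\cH$, with the following property. If
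\[
e_i(\cG)=\max_A\varphi_{\cG}(\nu_i,A)-\varphi_{\cG}(\nu_i,A_i),\qquad e(\cG)=\sum_{i=0}^Ke_i(\cG),
\]
then
\begin{equation}\label{eq:defect}
e(\cM)=0,\qquad\sum_{\cD\in\cH}e(\cG_{\cD})\le\frac{hN}{K}.
\end{equation}
Let every group in $\cG_{\cD}$ request $\cD$, let the remaining groups request any members of $\cH$, and let $X$ be the resulting broadcast. Put $A_{K+1}=\mathbb S$, $V_i=S\bmod A_i$ and $\mu_i=\min\{i/K,1\}$. Then $V_0=S$, each $V_i$ is a function of $V_{i-1}$, and $V_{K+1}$ is constant. Unless stated otherwise, $i$ and $j$ range over $1,\dots,K+1$.

\subsubsection{Step 2 (Bounding the interference)}
For a random variable $Y$, put
\[
w_i(Y)=\sum_n\pi_nH(S_n|Y,V_i,S_{<n})=\sum_l\beta_lH(S|Y,V_i,S_{<l}).
\]
We have $w_0(Y)=0$ and $w_i(Y)\le N$, and $w_i(Y)=w(A_i)$ if $Y$ is constant. Moreover,
\begin{equation}\label{eq:inc}
w_i(Y)-w_{i-1}(Y)=\sum_l\beta_lH(V_{i-1}|Y,V_i,S_{<l})\ge0.
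\end{equation}

We use the entropy form of the Brascamp--Lieb inequality for finite groups \cite{Christ}, which is proved for completeness in Appendix \ref{app:BL}. If $\xi$ is a random vector in a finite space over a prime field, $\Gamma_k$ are linear maps and $a,a_k\ge0$, then
\begin{equation}\label{eq:BL}
aH(\xi)-\sum_ka_kH(\Gamma_k\xi)\le\max_A\Big(a\dim A-\sum_ka_k\dim\Gamma_kA\Big),
\end{equation}
where $A$ ranges over all subspaces.

Let $Z_m^{(i)}=Z_mS\bmod Z_mA_{i-1}$ and $S_{<l}^{(i)}=\Pi_lS\bmod\Pi_lA_{i-1}$. Both are linear functions of $V_{i-1}$. Apply \eqref{eq:BL} to $\xi=V_{i-1}$, conditioned on each value of $(Y,V_i)$. Take $a=\nu_{i-1}\pi_N$, weight $\nu_{i-1}\beta_l$ for $S^{(i)}_{<l}$, and weight $1/|\cG|$ for $Z_m^{(i)}$, $m\in\cG$. At the subspace $A/A_{i-1}$, the expression to be maximized equals $\varphi_{\cG}(\nu_{i-1},A)-\varphi_{\cG}(\nu_{i-1},A_{i-1})$. Hence
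\begin{align}
\frac1{|\cG|}\sum_{m\in\cG}H(Z_m^{(i)}|Y,V_i)
&\ge\nu_{i-1}\sum_l\beta_lH(V_{i-1}|Y,V_i,S_{<l}^{(i)})-e_{i-1}(\cG)\nonumber\\
&\ge\nu_{i-1}\big(w_i(Y)-w_{i-1}(Y)\big)-e_{i-1}(\cG).\label{eq:layer}
\end{align}
The second line holds because $S^{(i)}_{<l}$ is a function of $S_{<l}$. Since $Z_m^{(i)}$ is a function of $Z_m$ and also of $V_{i-1}$,
\[
H(Z_m|Y,V_i)\ge H(Z_m^{(i)}|Y,V_i)+H(Z_m|Y,V_{i-1}).
\]
We sum over $i\le j$ and use \eqref{eq:layer} and $\nu_{i-1}\ge\mu_i-2/K$ to obtain
\begin{equation}\label{eq:interf}
\frac1{|\cG|}\sum_{m\in\cG}H(Z_m|Y,V_j)\ge\sum_{i\le j}\mu_i\big(w_i(Y)-w_{i-1}(Y)\big)-\frac{2N}K-e(\cG).
\end{equation}
Thus the uncertainty that $Y$ leaves in a layer occupies a proportional part of the memory spent on that layer.

\subsubsection{Step 3 (Deriving packing constraints)}
Define
\begin{gather*}
u_{n,i}=H(S_n|X,V_i,S_{<n})-H(S_n|X,V_{i-1},S_{<n})\ge0,\\
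U_i=\sum_n\pi_nu_{n,i},\qquad W_i=w(A_i)-w(A_{i-1}).
\end{gather*}
The chain rule and \eqref{eq:inc} give
\begin{equation}\label{eq:basic}
\sum_iu_{n,i}\le1,\qquad\sum_{n,i}u_{n,i}=H(S|X)\ge N-R,\qquad U_i\le W_i,\qquad\sum_iW_i=\sum_n\pi_n.
\end{equation}
With $\cG=\cM$, $j=K+1$ and constant $Y$, inequality \eqref{eq:interf} shows that
\begin{equation}\label{eq:c}
c\triangleq C+\frac{2N}K-\sum_i\mu_iW_i\ge0.
\end{equation}

Fix $\cD\in\cH$ and write $\cG=\cG_{\cD}$. For $i\le K$, the definition of $e_i(\cG)$ gives $z_{\cG}(A_i)-z_{\cG}(A_{i-1})\le\mu_iW_i+e_i(\cG)$. Also $z_{\cG}(A_{K+1})\le C$. Hence
\begin{equation}\label{eq:mem}
\frac1{|\cG|}\sum_{m\in\cG}H(Z_m|V_j)=z_{\cG}(A_j)\le\sum_{i\le j}\mu_iW_i+c\,\mathbf 1\{j=K+1\}+e(\cG).
\end{equation}
Every $m\in\cG$ decodes $S_{\cD}$, so
\begin{equation}\label{eq:dec}
H(S_{\cD}|X,V_j)-\epsilon\le I(S_{\cD};Z_m|X,V_j)\le H(Z_m|V_j)-H(Z_m|X,S_{\cD},V_j).
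\end{equation}

We bound the last term by \eqref{eq:interf} with $Y=(X,S_{\cD})$. Put
\[
\chi_i=\sum_{n\notin\cD}\pi_nI(S_n;S_{\cD}|X,V_i,S_{<n})\ge0,\qquad\chi_0=0.
\]
Then
\[
w_i(Y)-w_{i-1}(Y)=\sum_{n\notin\cD}\pi_nu_{n,i}-(\chi_i-\chi_{i-1}).
\]
The sequence $\mu_i$ is nondecreasing and at most one, so summation by parts gives the first inequality in
\begin{equation}\label{eq:excess}
\sum_{i\le j}\mu_i(\chi_i-\chi_{i-1})\le\chi_j\le H(S_{\cD}|X,V_j)-\sum_{i\le j}\sum_{n\in\cD}u_{n,i}.
\end{equation}
For the second, expand $H(S_{\cD}|X,V_j)=\sum_nI(S_n;S_{\cD}|X,V_j,S_{<n})$. The term with index $n\in\cD$ equals $\sum_{i\le j}u_{n,i}$, and the other terms sum to at least $\chi_j$ because $\pi_n\le1$.

Now average \eqref{eq:dec} over $\cG$ and insert \eqref{eq:interf}, \eqref{eq:mem} and \eqref{eq:excess}. The term $H(S_{\cD}|X,V_j)$ cancels, and we obtain
\begin{equation}\label{eq:key}
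\sum_{i\le j}\sum_{n\in\cD}(1-\mu_i\pi_n)u_{n,i}\le\sum_{i\le j}\mu_i(W_i-U_i)+\min\{c,L\}\mathbf 1\{j=K+1\}+E_{\cD},
\end{equation}
where $E_{\cD}=2e(\cG_{\cD})+2N/K+\epsilon$. We replaced $c$ by $\min\{c,L\}$, which is allowed because the left side is at most $L$ and all terms on the right are nonnegative. By \eqref{eq:defect},
\begin{equation}\label{eq:E}
E\triangleq\sum_{\cD\in\cH}E_{\cD}\le\frac{4hN}K+h\epsilon.
\end{equation}

\subsubsection{Step 4 (The bound on the rate)}
We choose the weights from the dual of the packing program. Appendix \ref{app:dual} gives $\pi_n\in[1/K,1]$, $\kappa\in(0,h]$ and numbers $y_t(\cD)\in[0,1]$, nonincreasing in $t>0$, such that
\begin{gather}
\sum_{\cD}y_t(\cD)\le\kappa\Big(1+\frac1t\Big),\qquad\sum_{\cD\ni n}y_t(\cD)\ge1-(1+t)\pi_n,\label{eq:D1}\\
\sum_n\pi_n+\kappa C\le G(C)+\frac{3N}K.\label{eq:D2}
\end{gather}
Put $t_i=\kappa\mu_i$ and $b_{n,i}=(1-(1+t_i)\pi_n)^+$. Multiply \eqref{eq:key} by $y_{t_j}(\cD)-y_{t_{j+1}}(\cD)\ge0$, with $y_{t_{K+2}}=0$, and sum over $j$ and $\cD$. Since $\kappa(1+1/t_i)\mu_i=1+t_i$ and $t_{K+1}=\kappa$, \eqref{eq:D1} yields
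\[
\sum_{n,i}b_{n,i}(1-\mu_i\pi_n)u_{n,i}\le\sum_i(1+t_i)(W_i-U_i)+(\kappa+1)\min\{c,L\}+E.
\]
We have $b_{n,i}+(1+t_i)\pi_n\ge1$. By \eqref{eq:basic} and \eqref{eq:c}, we also have $\sum_i(1+t_i)W_i+\kappa c=\sum_n\pi_n+\kappa C+2\kappa N/K$. Together with \eqref{eq:E} and \eqref{eq:D2}, this gives
\begin{equation}\label{eq:almost}
N-R\le G(C)+\Lambda+\frac{(6h+3)N}{K}+h\epsilon,\qquad
\Lambda\triangleq\sum_{n,i}b_{n,i}\mu_i\pi_nu_{n,i}+\min\{c,L\}.
\end{equation}

It remains to bound $\Lambda$. First, $b_{n,i}\le1$ and $U_i\le W_i$ imply
\begin{equation}\label{eq:L1}
\Lambda\le\sum_i\mu_iW_i+c=C+\frac{2N}K.
\end{equation}
Second, put $\delta_n=1-\pi_n$. Then
\[
b_{n,i}\mu_i\pi_n=\frac{(\delta_n-t_i\pi_n)^+\,t_i\pi_n}{\kappa}\le\min\Big\{\delta_n,\frac{\delta_n^2}{4\kappa}\Big\}.
\]
By \eqref{eq:D1}, $\sum_n(1-(1+t)\pi_n)^+\le L\kappa(1+1/t)$. Taking $t=\sigma/(1-\sigma)$ gives $\sum_n(\delta_n-\sigma)^+\le L\kappa/\sigma$ for $0<\sigma<1$, and this is trivial for $\sigma=1$. If $\kappa<L/N$, the choice $\sigma=L/N$ shows that $\sum_n\delta_n\le2L$. If $\kappa\ge L/N$, we split the following integral at $\sigma=(L/N)^2$:
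\[
\sum_n\delta_n^2=2\int_0^1\sum_n(\delta_n-\sigma)^+\,d\sigma\le\frac{2L^2}N+4L\kappa\ln\frac NL\le4\kappa L\Big(\frac12+\ln\frac NL\Big).
\]
Since $\sum_iu_{n,i}\le1$, in both cases
\begin{equation}\label{eq:L2}
\Lambda\le\Delta\triangleq L\Big(3+\ln\frac NL\Big).
\end{equation}

\subsubsection{Step 5 (The bound on the memory)}
Repeat Steps 1--3 with all $\pi_n=1$. For $1\le i<K$, put
\[
\lambda_i=1-\mu_i,\qquad\tilde u_{n,i}=\lambda_iu_{n,i},\qquad f_i=\mu_i(W_i-U_i).
\]
By \eqref{eq:basic}, these numbers satisfy \eqref{eq:P1}, and they satisfy \eqref{eq:P2} with $R$ in place of $C$. By \eqref{eq:key}, they satisfy \eqref{eq:P3} up to $E_{\cD}$. For each $\cD$, lower the variables $\tilde u_{n,i}$, $n\in\cD$, in the order of increasing $i$, until a total of $E_{\cD}$ has been removed or all of them vanish. The result is feasible. As $\mu_K=\mu_{K+1}=1$, we get from \eqref{eq:basic} and \eqref{eq:c}
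\begin{equation}\label{eq:mirror}
G(R)\ge\sum_{n,i}u_{n,i}-\sum_i\mu_iU_i-E\ge N-R-C-\frac{2N}K-E.
\end{equation}

Letting $\epsilon\to0$ in \eqref{eq:almost}--\eqref{eq:mirror} and using the continuity of $G$, we arrive at the main result.

\begin{theorem}\label{thm:main}
Let $\cH$ be any family of $h$ request sets, each of size at most $L\le N$, that covers $\cN$. Let $\Phi$ be given by \eqref{eq:Phi}, and let $\Delta=L(3+\ln\frac NL)$.
\begin{enumerate}
\item For every $M$, the pairs $(C,\Phi(C))$ are achievable with XOR prefetching and uncoded delivery, and the pairs $(\Phi(R),R)$ are achievable with uncoded prefetching and XOR delivery.
\item Let $K\ge2$ be an integer and $M\ge h(K^3+1)$. If $(C,R)$ with $C\le N$ is achievable with linear prefetching and arbitrary delivery, then
\begin{align}
R&\ge\Phi(C)-\min\{C,\Delta\}-\frac{11hN}K,\label{eq:T1}\\
C&\ge\Phi(R)-R-\frac{11hN}K.\label{eq:T2}
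\end{align}
\end{enumerate}
In particular, \eqref{eq:intro} holds for $0\le C\le N$.
\end{theorem}

For small caches, the gap should be compared with the saving $G(C)$. Let $\rho^*$ be the fractional cover number of $\cH$. By duality there is $x\ge0$ with $\sum_nx_n=\rho^*$ and $\sum_{n\in\cD}x_n\le1$ for all $\cD\in\cH$. The single level $\lambda=\frac C{1+C}$ with $u_n=\lambda x_n$ and $f=\lambda$ gives $G(C)\ge\frac{\rho^*C}{1+C}$. The gap in \eqref{eq:intro} is therefore at most a fraction $(1+C)/\rho^*$ of the saving. For large caches, \eqref{eq:T2} says that as $M\to\infty$, linear coding saves at most $R$ files of memory over the uncoded prefetching of Section \ref{sec:B}.

The two bounds together cover the whole memory range. Put $\eta=(\Delta^2/N)^{1/3}$, and let $(C,R)$ be achievable with linear prefetching for every $M$. We may assume $C\le N$. If $R\ge(\Delta N)^{1/3}$, then \eqref{eq:T1} gives $\Phi(C)\le(1+\eta)R$. Suppose instead that $R<(\Delta N)^{1/3}$. The constraints \eqref{eq:P3} imply those of the family of single files, so \eqref{eq:unif} below gives $\Phi(R)\ge\frac{N}{1+R}$. By \eqref{eq:T2},
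\[
\frac R{C+R}\le\frac{R(1+R)}N\le2\eta,
\]
and hence $(1-2\eta)\Phi(R)\le C$ if $\eta<1/2$. We have shown the following.

\begin{corollary}\label{cor:whole}
Suppose that $\eta=(\Delta^2/N)^{1/3}<1/2$. If $(C,R)$ is achievable with linear prefetching for every $M$, then one of the two schemes in Theorem \ref{thm:main} achieves $\big(\frac C{1-2\eta},\frac R{1-2\eta}\big)$ for every $M$. If $L\ln N=o(\sqrt N)$, this factor tends to one, uniformly in the family and the cache size.
\end{corollary}

\subsection{Special Cases of $R^{*}$ for Uniform and Disjoint Requests}
\subsubsection{Uniform requests} Suppose that all sets in $\cH$ have size $L$ and that all files lie in equally many sets. The single level $\lambda=\frac C{L+C}$ with $u_n=\lambda$ and $f=L\lambda$ gives $G(C)\ge\frac{NC}{L+C}$.

Conversely, take any feasible solution and put $v_i=\sum_nu_{n,i}$ and $v=\sum_iv_i$. Averaging \eqref{eq:P3} over $\cH$ gives $\sum_{i\le j}v_i\le\frac NL\sum_{i\le j}f_i$. As $\frac1{1-\lambda_i}$ decreases with $i$, \eqref{eq:P2} yields $\sum_i\frac{v_i}{1-\lambda_i}\le\frac{NC}L$. Also $\sum_i\frac{v_i}{\lambda_i}\le N$ by \eqref{eq:P1}. The Cauchy--Schwarz inequality now gives
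\[
v^2\le\Big(\sum_iv_i\frac{\lambda_i}{1-\lambda_i}\Big)\Big(\sum_iv_i\frac{1-\lambda_i}{\lambda_i}\Big)\le\Big(\frac{NC}L-v\Big)(N-v),
\]
that is, $v\le\frac{NC}{L+C}$.

\subsubsection{Disjoint requests} Suppose that the sets in $\cH$ are disjoint and that $N_k$ of them contain at least $k$ files. Let $c_1\ge\dots\ge c_L\ge0$ sum to $C$. Give the $k$th file of every set the level $\lambda=\frac{c_k}{1+c_k}$, with $u=f=\lambda$, merging equal levels and omitting zero ones. This is feasible and has rate $\sum_k\frac{N_k}{1+c_k}$. Since $N_k$ is nonincreasing, the ordering of the $c_k$ does not affect the minimum of this sum.

Conversely, given a feasible solution, let $\lambda(x)$, $x\ge0$, take the values $\lambda_i$ on consecutive intervals of lengths $f_i/\lambda_i$ and be zero afterwards. Fix $\cD$ and put $\ell=\lambda(|\cD|)$. We have $1\le\ell/\lambda_i+(1-\ell/\lambda_i)^+$, and the last term is nonincreasing in $i$. By \eqref{eq:P1} and \eqref{eq:P3},
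\[
\sum_i\sum_{n\in\cD}u_{n,i}\le\ell|\cD|+\sum_i\Big(1-\frac\ell{\lambda_i}\Big)^+f_i=\int_0^{|\cD|}\lambda(x)\,dx.
\]
Put $c_k=\int_{k-1}^k\frac{\lambda(x)}{1-\lambda(x)}dx$. Then $\sum_kc_k\le C$ by \eqref{eq:P2}, and $\int_{k-1}^k(1-\lambda(x))dx\ge\frac1{1+c_k}$ by Jensen's inequality. Summing over $\cD$ gives the matching bound.

\begin{corollary}\label{cor:closed}
If all sets in $\cH$ have size $L$ and all files lie in equally many of them, then
\begin{equation}\label{eq:unif}
\Phi(C)=\frac{NL}{L+C}.
\end{equation}
If the sets in $\cH$ are disjoint and $N_k$ of them contain at least $k$ files, then
\begin{equation}\label{eq:disj}
\Phi(C)=\min\Big\{\sum_{k=1}^L\frac{N_k}{1+c_k}:\ c_k\ge0,\ \sum_{k=1}^Lc_k=C\Big\}.
\end{equation}
\end{corollary}

When all minimizing $c_k$ are positive, \eqref{eq:disj} equals $(\sum_k\sqrt{N_k})^2/(L+C)$. Formula \eqref{eq:unif} covers the family of all $L$-subsets. For this family the converse may be applied to the cyclic intervals of length $L$, so that $h\le N$.

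The converse uses a single covering request vector. For $L=1$ and $C\le1$ that vector has $g=NC$, while \eqref{eq:T1} limits its saving to $\frac{NC}{1+C}+C$ as $M\to\infty$. For $C\le 1$, the factor in Theorem \ref{thm:given}, part 2, is thus asymptotically the best possible for linear prefetching.

Finally, for uniform requests with $L\ge2$ and $ML>N$, the worst rate given in \cite[Corollary 3]{XGW} at $C=\frac N{M\alpha}$ is
\begin{equation}\label{eq:XGW}
N-\frac{(N-L)\binom{N-L}{\alpha-1}}{M\binom{N-1}{\alpha-1}}-\frac N{M\alpha},
\end{equation}
which saves less than $2N/M$ files. At the same cache size, \eqref{eq:unif} saves $\frac{N^2}{\alpha ML+N}$ files. For fixed $\alpha$ and fixed load $ML/N$, this is a constant fraction of the library, and it exceeds the saving in \eqref{eq:XGW} by a factor of order $M$.

\section{Numerical Results}\label{sec:num}
Table \ref{tab:num} evaluates the formulas for $N=1000$, $M=100$ and arbitrary requests of $L=20$ files, at four cache sizes of the form used in \cite{XGW}. The second scheme splits each cache into $L$ caches of size $C/L$ and applies \cite{GV}, which gives $N-\frac{N(N+1)}{(\alpha+1)ML}$. The lower bound for uncoded prefetching comes from restricting the requests to $50$ disjoint sets and applying \cite{YMA}. At all four points the proposed rate is below that of every uncoded prefetching. This value of $M$ is too small for \eqref{eq:T1} to be informative, so the cut-set bound $N-NC/L$ is shown instead.

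\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Cache size $C$&$1$&$2$&$5$&$10$\\\hline
Rate \eqref{eq:XGW} of \cite{XGW}&990.8&988.9&985.4&980.2\\
Scheme of \cite{GV} on split caches&954.5&916.6&833.2&749.8\\
Lower bound for uncoded prefetching&974.5&949.0&872.5&745.0\\
Proposed rate \eqref{eq:unif}&952.4&909.1&800.0&666.7\\
Cut-set bound&950.0&900.0&750.0&500.0\\\hline
\end{tabular}
\caption{Worst delivery rates for $N=1000$, $M=100$ and $L=20$.}\label{tab:num}
\end{table}

\section{Conclusions}\label{sec:con}
For any family of request sets, a layered packing program determines the many-cache worst delivery rate of linear prefetching within $\min\{C,L(3+\ln(N/L))\}$ files. The rate of the program is achieved with uncoded delivery. For finite networks and unrestricted codes, the optimal rate of each covering request vector was found for $C\le1/M$, and its optimal saving was found within a factor $1+\min\{C,1\}$ for every $C$.

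Three questions remain open. The first is whether nonlinear prefetching can violate \eqref{eq:T1}. The second is the exact trade-off for $1/M<C\le N/M$, where Theorem \ref{thm:given} in general gives only an approximation. The third is whether $\Phi(C)$ can be approached with moderate file sizes, since the construction of Section \ref{sec:A} needs a file size that is doubly exponential in $M$.

\appendices
\section{Construction of the Layers and the Request Vector}\label{app:layers}
We prove \eqref{eq:defect} by combining the monotonicity of maximizers of supermodular functions \cite{Topkis} with a replace-one stability argument \cite{BE}.

For a linear map $\Gamma$, the function $A\mapsto\dim\Gamma A$ is nondecreasing and submodular on subspaces:
\[
\dim\Gamma(A+A')+\dim\Gamma(A\cap A')\le\dim\Gamma A+\dim\Gamma A'.
\]
Since $\dim(A\cap\ker\Pi_l)=\dim A-\dim\Pi_lA$, the function $w$ is supermodular. Its terms are nondecreasing and the first is $\pi_1\dim A$. Hence $w(A')-w(A)\ge(\dim A'-\dim A)/K$ for $A\subseteq A'$. For each $\cG$ and $\nu>0$, fix a maximizer $A_{\cG}(\nu)$ of $\varphi_{\cG}(\nu,\cdot)$.

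\emph{Step 1:} Let $\cG$ and $\cG'$ have size $k=K^3+1$ and differ by the replacement of at most one cache. Let $\nu'=\nu+K^{-2}$. We claim that
\begin{equation}\label{eq:mono}
A\triangleq A_{\cG}(\nu)\subseteq A_{\cG'}(\nu')\triangleq A'.
\end{equation}
The function $\psi(\cdot)=\nu w(\cdot)-\frac1k\sum_{m\in\cG\cap\cG'}\dim Z_m(\cdot)$ is supermodular. As $A$ is a maximizer and the omitted term $\dim Z_m(\cdot)$ is nondecreasing, $\psi(A)\ge\psi(A\cap A')$. It follows that $\psi(A+A')\ge\psi(A')$, and so
\[
0\ge\varphi_{\cG'}(\nu',A+A')-\varphi_{\cG'}(\nu',A')\ge\Big(\frac{\nu'-\nu}K-\frac1k\Big)\big(\dim(A+A')-\dim A'\big).
\]
The first factor on the right is positive, which proves \eqref{eq:mono}. For $\cG=\cG'=\cM$, the same argument applies without the term $1/k$. It shows that $A_{\cM}(\nu)\subseteq A_{\cM}(\nu')$ whenever $\nu<\nu'$.

\emph{Step 2:} Let $\cG$ be a uniformly random $k$-subset of $\cM$, and put $\zeta(\nu)=\mathbb E\,z_{\cG}(A_{\cG}(\nu))\in[0,N]$. Draw $m\in\cM$ uniformly and independently of $\cG$. If $m\in\cG$, let $\cG'=\cG$. Otherwise obtain $\cG'$ by replacing a uniformly chosen member of $\cG$ with $m$. By symmetry, $\cG'$ is a uniform $k$-subset and $m$ is a uniform member of it. Hence \eqref{eq:mono} gives
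\[
\mathbb E\,z_{\cM}(A_{\cG}(\nu))=\mathbb E\dim Z_mA_{\cG}(\nu)\le\mathbb E\dim Z_mA_{\cG'}(\nu')=\zeta(\nu').
\]
We also have $\mathbb E\,\varphi_{\cG}(\nu,A_{\cM}(\nu))=\varphi_{\cM}(\nu,A_{\cM}(\nu))\ge\mathbb E\,\varphi_{\cM}(\nu,A_{\cG}(\nu))$. Therefore
\begin{equation}\label{eq:gen}
\mathbb E\big[\varphi_{\cG}(\nu,A_{\cG}(\nu))-\varphi_{\cG}(\nu,A_{\cM}(\nu))\big]\le\zeta(\nu+K^{-2})-\zeta(\nu).
\end{equation}

\emph{Step 3:} Over the points $\nu=j/K^2$, $1\le j\le K^2$, the right side of \eqref{eq:gen} sums to at most $N$. Each interval $(\frac{i-1}K,\frac iK]$ contains $K$ of these points. Let $\nu_i$ be one of them at which the left side is smallest, and put $A_i=A_{\cM}(\nu_i)$. These subspaces are nested. The subspace $A_0=\{0\}$ is a maximizer at $\nu_0=0$ for every $\cG$, so $e(\cM)=0$ and $\mathbb E\,e(\cG)\le N/K$. Since $M\ge hk$, we can draw $h$ disjoint $k$-subsets $\cG_{\cD}$ at random so that each is uniform. Some outcome satisfies \eqref{eq:defect}.

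\section{Proof of the Entropy Inequality}\label{app:BL}
We use the standard doubling argument, as in \cite{GN}. Let $\Psi(\xi)$ be the left side of \eqref{eq:BL}. Among the distributions that maximize $\Psi$, choose one of largest entropy. Let $\xi$ and $\xi'$ be independent with this distribution. Then
\[
2H(\xi)=H(\xi+\xi')+H(\xi|\xi+\xi'),\qquad
2H(\Gamma_k\xi)\ge H(\Gamma_k(\xi+\xi'))+H(\Gamma_k\xi|\xi+\xi').
\]
Thus $2\Psi(\xi)$ is at most $\Psi(\xi+\xi')$ plus an average of values of $\Psi$, and so $\xi+\xi'$ is also a maximizer. By our choice, $H(\xi+\xi')\le H(\xi)=H(\xi+\xi'|\xi')$, which means that $\xi+\xi'$ is independent of $\xi'$. The law of $\xi$ is therefore invariant under translation by any difference of two points of its support. It is then uniform on a coset of the subgroup generated by these differences. Over a prime field this subgroup is a subspace, and \eqref{eq:BL} follows.

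\section{Construction of the Dual Solution}\label{app:dual}
Restrict \eqref{eq:P1}--\eqref{eq:P3} to the levels $\lambda_i=1/(1+i/K)$, $1\le i\le K^2$, and let $G_K\le G(C)$ be the value of this linear program. Take optimal dual multipliers $\pi_n^0$ for \eqref{eq:P1} and $\kappa^0$ for \eqref{eq:P2}. Let $y^0_i(\cD)$ be the sum of the multipliers of \eqref{eq:P3} for $\cD$ over all $j\ge i$, which is nonincreasing in $i$. Strong duality gives
\[
\sum_{\cD}y_i^0(\cD)\le\kappa^0\Big(1+\frac Ki\Big),\qquad
\sum_{\cD\ni n}y^0_i(\cD)\ge1-\Big(1+\frac iK\Big)\pi^0_n,\qquad
\sum_n\pi_n^0+\kappa^0C=G_K.
\]
For $t>0$, put $i(t)=\min\{\lceil tK\rceil,K^2\}$ and $y_t(\cD)=\min\{1,y^0_{i(t)}(\cD)\}$. Define
\[
\kappa=\min\Big\{h,\ \Big(1+\frac1K\Big)\kappa^0+\frac1K\Big\},\qquad
\pi_n=\min\Big\{1,\ \Big(1+\frac1K\Big)\pi_n^0+\frac1K\Big\}.
\]
We have $1+\frac K{i(t)}\le(1+\frac1K)(1+\frac1t)$ and $1+\frac{i(t)}K\le(1+\frac1K)(1+t)$, so \eqref{eq:D1} holds before the truncations. The truncations preserve it for three reasons. A term $y_t(\cD)=1$ already meets the second inequality for every $n\in\cD$. That inequality is trivial when $\pi_n=1$. Finally, $\sum_{\cD}y_t(\cD)\le h$.

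Since $G_K\le N$ and $C\le N$, we obtain $\sum_n\pi_n+\kappa C\le G_K+3N/K$, which implies \eqref{eq:D2}. Moreover, \eqref{eq:D1} at $t=1/\lambda_i-1$ is dual feasibility for any choice of levels. Weak duality therefore gives $G(C)\le G_K+3N/K$, as stated in Section \ref{sec:back}.

\end{document}
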